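# Large deviations of trained single layer neural networks from their linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how unlikely it is that a wide shallow network trained by gradient flow fails to be lazy. For smooth bounded activations and width $n$, the network differs from its linearization by a fixed amount with probability $\exp(-(c+o(1))n^{2/3})$, although its tangent kernel moves only with exponentially small probability. We prove a large deviation principle for the linearization error at every scale between $n^{-1}$ and $n^{1/2}$, for all training times, with an explicit variational rate function. A transition occurs at scale $n^{-1/4}$. Smaller errors are produced by all neurons together, none of which moves appreciably. Larger errors can be produced more cheaply with the help of a sparse set of neurons that learn features.

## 1 Introduction

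A wide neural network with Gaussian weights is close to a Gaussian process [17], and it remains close to one during training [11, 12]. The reason is that training is *lazy* [4]. The network follows its first-order Taylor expansion in the parameters, which is a linear model driven by the neural tangent kernel (NTK).

Mosig García, Agazzi and Trevisan [15] made this picture quantitative in Wasserstein distance for one hidden layer. That distance averages over all initializations, so their proof has to integrate over a "bad event" on which the linearization is not controlled. They suggest that on this event the network may be learning features.

The bad event of [15] is a device of the proof: it is the complement of a list of sufficient conditions. We ask about the failure itself.

> *How probable is it that a trained wide network differs from its linearization by a given amount, and what does the network look like when it does?*

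The NTK is an average over $n$ independent neurons, so a natural guess for the probability is $e^{-cn}$. The true probability is much larger.

### 1.1 Our contributions

Let $\Delta_t$ be the difference between the network and its linearization at a test point. Under a mild nondegeneracy condition, our main result (Theorem 3.2) gives
$$
\mathbb P(|\Delta_t|>\delta)=\exp\Big(-\big(\tfrac12+o(1)\big)\Big(\frac{n\delta}{A}\Big)^{2/3}\Big),\qquad
A=\begin{cases}A_0(t), & n^{-1}\ll\delta\ll n^{-1/4},\\ A_\infty(t), & n^{-1/4}\ll\delta\ll n^{1/2}.\end{cases}
$$
The constants $A_0\le A_\infty$ are values of finite-dimensional optimization problems and do not depend on the labels. The theorem also covers the window $\delta\asymp n^{-1/4}$, and times that diverge arbitrarily fast with $n$.

We then describe the network conditioned on failure (Theorem 3.4). Below $n^{-1/4}$, no neuron learns features. Above it, if $A_\infty>A_0$, some neurons move a distance of order one. For fixed $\delta$ there are $O(n^{1/3})$ of them, and the kernel changes by only $O(n^{-1/3})$. The inequality $A_\infty>A_0$ holds at short times for generic data, and we give an example where it holds at the end of training.

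Finally, we prove a non-asymptotic tail bound of optimal order (Theorem 3.5). An example shows that for ReLU the exponent $2/3$ can drop to $1/2$.

### 1.2 Related work

The classical lazy training estimates bound the linearization error by about $n^{-1/2}$ with high probability [1, 4, 6, 12]. Their worst-case sharpness over general models is studied in [2]. Proposition 3.6 of [15] bounds the squared Wasserstein distance to the linearization by $O(\log n/n)$ at fixed time.

For smooth activations the typical error is smaller. Huang and Yau [10] showed that the kernel varies at rate $1/n$, up to logarithms and with high probability; see also [7]. These works do not identify the tail of the error. We use the first levels of the hierarchy of [10], but only for neurons with moderate output weights.

Large deviation principles are known for networks at initialization [13, 14, 19] and for stochastic gradient descent in the mean-field scaling [9]. Loss spikes caused by sampling noise are analyzed in [8]. Papagiannouli, Trevisan and Zito [18] interpret feature learning as a large deviation phenomenon for Bayesian networks, at speed $n$. None of these works concerns the linearization error.

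The location of our transition is that of Nagaev's transition [16] for sums of variables with stretched exponential tails, here cubes of Gaussians. We borrow from Brosset, Klein, Lagnoux and Petit [3] the strategy of combining truncation with the Gärtner–Ellis theorem. In their setting one large summand takes over beyond the transition and changes the speed. Here the dynamics of a large neuron saturates, so only the constant changes.

### 1.3 Structure of the paper

Section 2 fixes the notation. Section 3 states the results and sketches the main argument. Section 4 gives examples, and Section 5 lists limitations. Complete proofs are in Appendices A–E.

## 2 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{1+d}$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$, and the inner product acts entrywise on vector-valued functions. The total mass of a measure $\nu$ is $|\nu|$, and $[b,v]$ is the unit mass at $(b,v)$.

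The data, the test point and the activation are fixed. Constants $c,C>0$ may depend on them, but not on the width or on time.

### 2.1 Shallow neural networks

Let $\mathcal X=(x_1,\dots,x_m)$ be training inputs in $\mathbb R^d$ with labels $y\in\mathbb R^m$. Let $x_0=x$ be a test point. We use the model of [15], writing $n$ for the width and absorbing the factor $d^{-1/2}$ into the inputs.

A neuron is a pair $\xi=(a,w)\in\mathbb R\times\mathbb R^d$. Given an activation $\Phi$, put $\Phi_i(w)=\Phi(w\cdot x_i)$, $\boldsymbol\Phi=(\Phi_0,\dots,\Phi_m)$ and $\varphi(\xi)=a\boldsymbol\Phi(w)$. The network is
$$
f(x_i;\theta)=\frac1{\sqrt n}\sum_{j=1}^n\varphi_i(\xi_j),\qquad \theta=(\xi_1,\dots,\xi_n).
$$
For $z\in\mathbb R^m$ define the following function and differential operators, all linear in $z$:
$$
\Phi^z=\sum_{l=1}^m z_l\Phi_l,\qquad X_z=\nabla\Phi^z\cdot\nabla_w,\qquad D_z=\Phi^z\,\partial_a+aX_z .
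$$

### 2.2 Training, empirical NTK and linearization

Let $r_t=y-f(\mathcal X;\theta_t)$. Gradient flow for the loss $\frac12|r_t|^2$ reads
$$
\dot a_j(t)=n^{-1/2}\Phi^{r_t}(w_j(t)),\qquad \dot w_j(t)=n^{-1/2}a_j(t)\nabla\Phi^{r_t}(w_j(t)).\tag{2.1}
$$
It exists for all times, because $|\theta_t-\theta_0|^2\le t|r_0|^2/2$. Without a time argument, $\xi_j=(a_j,w_j)$ denotes the initial value. The displacement of neuron $j$ is
$$\omega_j=\sup_{t\ge0}|w_j(t)-w_j|.$$

For $0\le i\le m$ and $1\le l\le m$, set
$$
\Gamma_{il}=\nabla\Phi_i\cdot\nabla\Phi_l,\qquad \kappa_{il}=\Phi_i\Phi_l+a^2\Gamma_{il},
$$
so that $D_z\varphi=\kappa z$. The empirical and limiting kernels are
$$k_t=\frac1n\sum_j\kappa(\xi_j(t)),\qquad K=\langle1,\kappa\rangle.$$
For such an $(m+1)\times m$ matrix $k$, we write $k^x$ for its row of index $0$ and $k^{\mathcal X}$ for the remaining square block.

The outputs at $x_0,\dots,x_m$ satisfy $\dot f_t=k_tr_t$. The linearized network has the same initial value and satisfies $\dot f^{\rm lin}_t=k_0(y-f_t^{\rm lin}(\mathcal X))$. We study
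$$
\Delta_t=f_t(x)-f^{\rm lin}_t(x).
$$

Following [15], let $I_\tau(M)=\int_0^\tau e^{-sM}ds$. Define
$$
h_\tau[k]=\big(1,\,-I_\tau(k^{\mathcal X})(k^x)^\top\big)\in\mathbb R^{m+1},\qquad h_\tau=h_\tau[K].
$$
If $K^{\mathcal X}$ is positive definite we allow $\tau=\infty$, with the convention $\infty-s=\infty$. The limiting Gaussian process of [12, 15] has variance $\Sigma_t(x,x)=\|h_t\cdot\boldsymbol\Phi\|^2$ at the test point.

## 3 Assumptions and main result

The following assumptions are in force everywhere except in Example 4.3.

**Assumption 1.** The initial neurons are independent with law $\gamma$.

**Assumption 2.** $\lambda:=\lambda_{\min}(K^{\mathcal X})>0$.

**Assumption 3.** $\Phi$ is $C^4$, and $\Phi,\Phi',\dots,\Phi^{(4)}$ are bounded.

The first two are those of [15]. The third asks for more derivatives than [15]. It holds for the sigmoid, the hyperbolic tangent, the sine and the Gaussian.

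A rare initialization will be described by a pair $(\psi,\nu)$. The function $\psi\in L^2(\gamma)$ is a small tilt of the law of all neurons. The measure $\nu$ records a few neurons with very large output weights. Put
$$
u(\psi)=(\langle\psi,\varphi_l\rangle)_{l=1}^m,\qquad \rho_s=-e^{-sK^{\mathcal X}}u(\psi).
$$
For $t\in[0,\infty]$, the effect of the tilt is the cubic form
$$
\begin{aligned}
B_t(\psi)={}&\int_{0<s_2<s_1<t}h_{t-s_1}\cdot\langle\psi,D_{\rho_{s_2}}D_{\rho_{s_1}}\varphi\rangle\,ds_2\,ds_1\\
&+\int_{0<s_3<s_2<s_1<t}h_{t-s_1}\cdot\langle1,D_{\rho_{s_3}}D_{\rho_{s_2}}D_{\rho_{s_1}}\varphi\rangle\,ds_3\,ds_2\,ds_1 .
\end{aligned}
$$
Let $\mathcal H$ be the finite-dimensional space spanned by the entries of $\varphi$ and of all $D_zD_{z'}\varphi$. Both $u$ and $B_t$ depend only on the projection of $\psi$ on $\mathcal H$.

The effect of one large neuron, driven by a continuous integrable path $\varrho:[0,\infty)\to\mathbb R^m$, is
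$$
J_t[\varrho](b,v)=\int_0^t h_{t-s}\cdot\big(\Gamma(v_s)-\Gamma(v)\big)\varrho_s\,ds,
\qquad\text{where } \dot v_s=b\,\nabla\Phi^{\varrho_s}(v_s),\quad v_0=v.
$$
The total effect and the cost of $(\psi,\nu)$ are
$$
F_t(\psi,\nu)=B_t(\psi)+\int J_t[\rho]\,d\nu,\qquad Q(\psi,\nu)=\tfrac12\big(\|\psi\|^2+|\nu|\big).
$$

**Definition 3.1.** We use three classes of measures on $(\mathbb R\setminus\{0\})\times\mathbb R^d$:

- $\mathcal M_0=\{0\}$;
- for $0<\beta<\infty$, $\mathcal M_\beta$ consists of the finite sums $\beta^{-2}\sum_q b_q^2\,[b_q,v_q]$, with repetitions and the empty sum allowed;
- $\mathcal M_\infty$ consists of all finitely supported nonnegative measures.

For fixed $t$ and $\beta\in[0,\infty]$, put
$$
V_\beta(L)=\{F_t(\psi,\nu):\nu\in\mathcal M_\beta,\ Q(\psi,\nu)\le L\},\qquad
\mathcal I_\beta(\zeta)=\inf\{L\ge0:\zeta\in\overline{V_\beta(L)}\},
$$
and
$$
A_0(t)=\max_{\|\psi\|\le1}B_t(\psi),\qquad
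A_\infty(t)=\sup_{\|\psi\|\le1,\ b\in\mathbb R,\ v\in\mathbb R^d}\Big\{B_t(\psi)+(1-\|\psi\|^2)J_t[\rho](b,v)\Big\}.
$$

**Theorem 3.2.** *Let $n^{-1}\ll\delta_n\ll n^{1/2}$, and suppose that $\beta_n=(n^{1/4}\delta_n)^{2/3}$ converges to $\beta\in[0,\infty]$. Let $t_n$ be finite times converging to $t\in[0,\infty]$. Then $\Delta_{t_n}/\delta_n$ satisfies a large deviation principle with speed $(n\delta_n)^{2/3}$ and good rate function $\mathcal I_\beta$.*

*If $\beta\in\{0,\infty\}$ and $A_\beta(t)>0$, then $\mathcal I_\beta(\zeta)=\frac12(|\zeta|/A_\beta(t))^{2/3}$, and hence*
$$
\mathbb P(|\Delta_{t_n}|>\delta_n)=\exp\Big(-\big(\tfrac12+o(1)\big)\Big(\frac{n\delta_n}{A_\beta(t)}\Big)^{2/3}\Big).\tag{3.1}
$$
*In that case (3.1) also holds for $\sup_{s\ge0}|\Delta_s|$, with $\sup_sA_\beta(s)$ in place of $A_\beta(t)$.*

The next result shows that the constants are positive and that the transition does occur.

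**Proposition 3.3.** *Suppose that $\Phi'\ne0$ on a dense set and that some training input is nonzero.*

1. *If $\Sigma_\infty(x,x)>0$, then $A_0(t)>0$ for $t=\infty$ and for all but finitely many finite $t$.*
2. *If $x\cdot x_l\neq0$ for some $l\ge1$, then $A_0(t)\le Ct^2$ and $A_\infty(t)\ge ct$ for small $t$.*
3. *If $A_0(t)>0$, there is $\beta_*>0$ such that (3.1) holds with the constant $A_0(t)$ for all $\beta\le\beta_*$. If moreover $A_\infty(t)>A_0(t)$, that formula fails for all sufficiently large $\beta$.*

The hypothesis of part 1 says that the limiting Gaussian process is still random at $x$ after training. Equivalently, $\Phi_0$ is not a linear combination of $\Phi_1,\dots,\Phi_m$.

**Theorem 3.4.** *In the setting of (3.1), let $R=(n\delta_n)^{1/3}$ and condition on $\{|\Delta_{t_n}|>\delta_n\}$. There are $\varepsilon,C>0$, depending on $t$, such that the following hold with conditional probability tending to one.*

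1. *We have $\varepsilon R\le|f_0(\mathcal X)|\le CR$ and $\sup_s\|k_s-k_0\|\le CR^2/n$. Moreover $|r_s|\le|r_0|e^{-\lambda s/2}$ for all $s$.*
2. *If $\beta=0$, then $\max_j\omega_j=o(1)$.*
3. *If $\beta=\infty$ and $A_\infty(t)>A_0(t)$, then the set $\mathcal F=\{j:\omega_j\ge\varepsilon\}$ satisfies*
$$
1\le\#\mathcal F\le Cn^{1/3}\delta_n^{4/3},\qquad \sum_{j\in\mathcal F}a_j^2\ge\varepsilon R^2 .
$$

**Theorem 3.5.** *For $1\le R\le c\sqrt n$, with probability at least $1-Ce^{-R^2}$,*
$$
\sup_{t\ge0}\|k_t-k_0\|\le \frac{CR^2}{n},\qquad \sup_{t\ge0}|\Delta_t|\le \frac{CR^2}{n}\min\{R,|r_0|\}.
$$
*Consequently, for $t<\infty$ and $1\le p\le n$, we have $\mathcal W_p(f_t(x),f^{\rm lin}_t(x))\le(\mathbb E|\Delta_t|^p)^{1/p}\le C_t\,p^{3/2}/n$.*

**Remark 3.6.** By Theorem 3.2, the order $R^3/n$ is optimal for $1\ll R\ll\sqrt n$ as soon as some $A_0(t)$ is positive. Taking $R$ to be a small multiple of $\sqrt n$ shows that a change of order one in the kernel has probability at most $Ce^{-cn}$. The same holds for an error of order one with bounded initial residual. Thus the likeliest failure has a large initial output, which amplifies a small change of the kernel.

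### 3.1 Sketch of proof of Theorem 3.2

At probability cost $e^{-O(R^2)}$, a tilt of size $\eta=R/\sqrt n$ makes the initial output of order $R$. Typical neurons then move by $\eta$. The first-order change of the kernel is odd in $a$, so it survives only through the tilt. The kernel therefore changes by $\eta^2$, and the error has order $R\eta^2=R^3/n$. This gives $B_t$ and the exponent $2/3$.

At the same cost one can create large neurons with $\sum a_j^2\asymp R^2$. They contribute $\eta^2$ to the kernel, and they move at speed $\eta|a_j|\lesssim R^2/\sqrt n=\beta_n$. If $\beta_n\to0$ they are frozen, and the linearized model accounts for them correctly. Otherwise they produce a second error of order $R^3/n$, which gives $J_t$.

A Taylor expansion is misleading for these neurons. Its first term has order $R^2a_j^3/n^{3/2}$, which would suggest the wrong exponent $3/5$. We use instead an integration by parts that becomes more accurate as the neuron becomes faster (Lemma B.2). This reduces $\Delta_t$ to $F_t$ uniformly in time (Proposition B.3). What remains is a question about independent random variables (Lemma B.1).

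## 4 Examples

The events above are too rare for direct simulation, so we give three examples that can be worked out by hand. The proofs are in Appendix D.

**Example 4.1 (an explicit constant, without transition).** Let $m=1$, let $x$ and $x_1$ be orthonormal, and let $\Phi$ be odd. With $g$ a standard Gaussian variable,
$$
A_0(t)=A_\infty(t)=\frac{I_t(\lambda)^2}{3\sqrt3}\,\big(\mathbb E\,\Phi(g)^2\big)^{3/2}\big(\mathbb E\,\Phi'(g)^4\big)^{1/2}.
$$
For $\Phi=\sin$ and fixed $\delta>0$ this gives
$$
\lim_{n\to\infty} \frac{\log\mathbb P(\sup_t|\Delta_t|>\delta)}{(n\delta)^{2/3}}=-\frac{6}{(1-e^{-2})(3+4e^{-2}+e^{-8})^{1/3}}\approx-4.55 .
$$

**Example 4.2 (a transition at the end of training).** Let $\Phi=\tanh$, $d=m=1$, $x_1=\sigma$ and $x=2\sigma$. For small $\sigma>0$,
$$0<A_0(\infty)\le C\sigma^3,\qquad A_\infty(\infty)\ge c\sigma,$$
with $c,C$ independent of $\sigma$. So feature learning can lower the rate by an arbitrarily large factor.

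**Example 4.3 (ReLU has another exponent).** Let $\Phi(s)=s_+$, with the convention $\Phi'=\mathbf 1_{(0,\infty)}$. Take $d=m=1$, $x=x_1=1$ and $y=0$. For fixed $t,\delta\in(0,\infty)$,
$$
\lim_{n\to\infty} \frac{\log\mathbb P(|\Delta_t|>\delta)}{\sqrt n}=-\frac{\pi e^t\,\delta}{t-1+e^{-t}}.
$$

## 5 Discussion

The suggestion in [15] that the bad event involves feature learning is correct in a precise sense. For errors much larger than $n^{-1/4}$, if $A_\infty>A_0$, the likeliest failure involves a vanishing fraction of neurons that learn features. For errors much smaller than $n^{-1/4}$ it involves none. In both cases the network still fits the data exponentially fast. Some questions remain.

1. The scale $\delta\asymp\sqrt n$ is not covered. There all neurons can move, and we expect mean-field dynamics to appear in the rate function.
2. Theorem 3.4 bounds the number of moving neurons but does not determine its order. That should depend on whether the supremum defining $A_\infty$ is attained at a finite $b$.
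3. For ReLU we treat a single example. Activations that have only a Lipschitz derivative, which [15] allows, are not covered.
4. The dataset is fixed and there is one hidden layer. In deeper networks, low-rank perturbations of the inner weight matrices may offer other ways to fail.

## A Gradient flow of the linearization error

Let $E_t=f_t-f_t^{\rm lin}\in\mathbb R^{m+1}$ and $Y_t=(k_t-k_0)r_t$. A superscript $\mathcal X$ selects the training coordinates. Then $\dot E_t=Y_t-k_0E_t^{\mathcal X}$ and $E_0=0$, so
$$E_t^{\mathcal X}=\int_0^te^{-(t-s)k_0^{\mathcal X}}Y_s^{\mathcal X}\,ds.$$
Substituting this into the equation for the test coordinate and integrating gives
$$
\Delta_t=\int_0^t h_{t-s}[k_0]\cdot(k_s-k_0)r_s\,ds.\tag{A.1}
$$

If $k^{\mathcal X}$ is symmetric and $\|k-K\|\le\lambda/2$, then
$$
\sup_\tau|h_\tau[k]|+\int_0^\infty|\partial_\tau h_\tau[k]|\,d\tau\le C,\qquad \sup_\tau|h_\tau[k]-h_\tau|\le C\|k-K\|.\tag{A.2}
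$$
Indeed, $\|e^{-sk^{\mathcal X}}\|\le e^{-\lambda s/2}$ and $\|e^{-sk^{\mathcal X}}-e^{-sK^{\mathcal X}}\|\le se^{-\lambda s/2}\|k-K\|$.

Finally, $D_z$ raises the degree in $a$ by at most one and reverses the parity in $a$. Hence, for $q\le4$, the entries of $D_{z_q}\cdots D_{z_1}\varphi$ are polynomials in $a$ of degree at most $q+1$, with the parity of $q+1$. Their coefficients are bounded continuous functions of $w$. In particular, every $g\in\mathcal H$ is odd in $a$ and is $O(1+|a|^3)$.

## B Auxiliary results

The results of this appendix are proved in Appendix E. Let $1\le R\le\sqrt n$ and put
$$\eta=R/\sqrt n,\qquad \delta=R\eta^2=R^3/n.$$
In asymptotic statements $R\to\infty$ and $\eta\to0$.

Call neuron $j$ *light* if $|a_j|\le\eta^{-1/6}$, and *heavy* otherwise. Let $\mu_n(g)=\frac1n\sum_{j\text{ light}}g(\xi_j)$. Define $\psi_n\in\mathcal H$ and the measure $\nu_n$ by
$$
\langle\psi_n,g\rangle=\eta^{-1}\mu_n(g)\quad(g\in\mathcal H),\qquad
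\nu_n=R^{-2}\sum_{j\text{ heavy}}a_j^2\,[\eta a_j,w_j].
$$
Let $Z_n$ be the maximum of $|\mu_n(g)-\langle1,g\rangle|$ over the entries $g$ of $D_z\varphi$ and $D_zD_{z'}D_{z''}\varphi$, where $z,z',z''$ are coordinate vectors. Our good event is
$$
S_L=\{Q(\psi_n,\nu_n)\le L,\ Z_n\le\eta^{1/6}\}.
$$

### B.1 Results at initialization

**Lemma B.1.**

1. *For small $\eta$, $\mathbb P(Z_n>\eta^{1/6})\le C\exp(-cR^2\eta^{-1/3})$.*
2. *There is $L_0$ such that $\mathbb P(S_{L_0}^c)\le Ce^{-R^2}$ for all $R\ge1$ and small $\eta$.*
3. *For every $L>0$, $\limsup R^{-2}\log\mathbb P(S_L^c)\le-L$.*
4. *For $\psi\in\mathcal H$ and $\varepsilon>0$,*
$$\liminf R^{-2}\log\mathbb P\big(\|\psi_n-\psi\|<\varepsilon,\ |\nu_n|<\varepsilon\big)\ge-\tfrac12\|\psi\|^2 .$$
*This remains true if $o(n)$ prescribed neurons are omitted from $\psi_n$ and $\nu_n$.*

### B.2 Results at positive training time

**Lemma B.2.** *Let $\varrho$ range over a set of paths that is bounded in $L^1$. The following hold uniformly in $\varrho$, $t\in[0,\infty]$, $b$ and $v$.*

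1. *$|J_t[\varrho](b,v)|\le C\min\{1,|b|\}$.*
2. *$\big|J_t[\varrho](b,v)+\int_0^th_{t-s}\cdot\Gamma(v)\varrho_s\,ds\big|\le C/|b|$.*
3. *The map $(\varrho,b,v)\mapsto J_t[\varrho](b,v)$ is uniformly continuous for the $L^1$ norm on $\varrho$, with a modulus independent of $t$.*

*Moreover, $F_t$ is bounded on $\{Q\le L\}$ uniformly in $t$. If $t_n\to t\in[0,\infty]$, then $F_{t_n}\to F_t$ uniformly on that set.*

**Proposition B.3.** *Fix $L>0$, and allow constants to depend on $L$. For small $\eta$, on $S_L$ and for all $t\ge0$,*
$$
\begin{gathered}
|r_0|\le CR,\qquad |r_t|\le|r_0|e^{-\lambda t/2},\qquad \|k_t-k_0\|\le C\eta^2,\\
|\Delta_t|\le C\eta^2|r_0|,\qquad \omega_j\le C\eta(1+|a_j|).
\end{gathered}\tag{B.1}
$$
*Furthermore, uniformly on $S_L$ and in $t\ge0$,*
$$
\Delta_t/\delta=F_t(\psi_n,\nu_n)+o(1),\tag{B.2}
$$
$$
|\Delta_t/\delta-B_t(\psi_n)|\le CR^{-2}\sum_{j\text{ heavy}}a_j^2\min\{1,\omega_j\}+o(1).\tag{B.3}
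$$

## C Proof of Theorems 3.2, 3.4 and 3.5

In the first two proofs $R=(n\delta_n)^{1/3}$. Thus $R\to\infty$, $\eta\to0$, $\delta=\delta_n$ and $\beta_n=R\eta$.

**Proof of Theorem 3.2.** The sets $V_\beta(L)$ are bounded and increase with $L$. Hence $\{\mathcal I_\beta\le L\}=\bigcap_{L'>L}\overline{V_\beta(L')}$ is compact, and $\mathcal I_\beta$ is a good rate function.

*Upper bound.* By construction $\nu_n\in\mathcal M_{\beta_n}$. Define $\tilde\nu_n\in\mathcal M_\beta$ by
$$
\tilde\nu_n=\begin{cases}0,&\beta=0,\\(\beta_n/\beta)^2\nu_n,&0<\beta<\infty,\\ \nu_n,&\beta=\infty.\end{cases}
$$
On $S_L$ we have $Q(\psi_n,\tilde\nu_n)\le L+o(1)$ and, uniformly in $s$,
$$
\Delta_s/\delta_n=F_s(\psi_n,\tilde\nu_n)+o(1).\tag{C.1}
$$
For $\beta>0$ this follows from (B.2), because $J_s$ is bounded. For $\beta=0$, every atom of $\nu_n$ has $|b|\le\beta_n\sqrt{2L}\to0$, and we use Lemma B.2(1).

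Let $W\subset\mathbb R$ be closed and let $0<L<L'<\inf_W\mathcal I_\beta$. The compact set $\overline{V_\beta(L')}$ is at positive distance from $W$. By (C.1) and the convergence $F_{t_n}\to F_t$, on $S_L$ the distance from $\Delta_{t_n}/\delta_n$ to $V_\beta(L')$ tends to zero uniformly. So for large $n$ the event $\{\Delta_{t_n}/\delta_n\in W\}$ is contained in $S_L^c$. Lemma B.1(3) gives the upper bound.

*Lower bound.* Fix $\psi\in\mathcal H$ and $\nu=\sum_qM_q[b_q,v_q]\in\mathcal M_\beta$, written with $M_q=b_q^2/\beta^2$ if $0<\beta<\infty$. Put $N_q=1$ if $\beta<\infty$, and $N_q=\lfloor M_q\beta_n^2/b_q^2\rfloor$ if $\beta=\infty$. In all cases,
$$N_qb_q^2/\beta_n^2\to M_q,\qquad N:=\sum_qN_q=O(\beta_n^2)=o(R^2).$$

Fix $\varepsilon\in(0,1)$. Split the first $N$ neurons into groups of sizes $N_q$, and require in group $q$ that
$$|a_j-b_q/\eta|\le1,\qquad |w_j-v_q|\le\varepsilon.$$
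This has probability at least
$$
c_\varepsilon^N\exp\Big(-\sum_q\frac{N_qb_q^2}{2\eta^2}\Big)=\exp\big(-R^2(|\nu|/2+o(1))\big).
$$
For large $n$ these neurons are heavy, so they do not affect $\psi_n$. Group $q$ gives $\nu_n$ a mass $M_q+o(1)$ within distance $\varepsilon+\eta$ of $(b_q,v_q)$.

Independently, require the event of Lemma B.1(4) for the other $n-N$ neurons. Then discard $\{Z_n>\eta^{1/6}\}$, which is negligible by Lemma B.1(1). The resulting event has probability at least $\exp(-R^2(Q(\psi,\nu)+o(1)))$, and it lies in $S_L$ for some $L$ independent of $\varepsilon$. By (B.2) and Lemma B.2, on this event $\Delta_{t_n}/\delta_n$ lies in any prescribed neighborhood of $F_t(\psi,\nu)$, provided $\varepsilon$ is small and $n$ is large.

An open set containing $\zeta$ meets $V_\beta(L')$ for every $L'>\mathcal I_\beta(\zeta)$. Projecting $\psi$ on $\mathcal H$ preserves $F_t$ and does not increase $Q$. The lower bound follows.

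*The cases $\beta\in\{0,\infty\}$.* For real $\alpha\ne0$ we have $J_t[\alpha\rho](b/\alpha,v)=\alpha J_t[\rho](b,v)$. Replace $\psi$ by $\alpha\psi$, and each atom $M[b,v]$ by $\alpha^2M[b/\alpha,v]$. This multiplies $F_t$ by $\alpha^3$ and $Q$ by $\alpha^2$. Since $J_t[\rho](0,v)=0$, we also have $\sup V_\beta(1/2)=A_\beta(t)$. Therefore
$$
\overline{V_\beta(L)}=\big[-A_\beta(t)(2L)^{3/2},\ A_\beta(t)(2L)^{3/2}\big],
$$
which gives the formula for $\mathcal I_\beta$, and (3.1).

For the supremum over time, the lower bound follows from (3.1) at each fixed time. The upper bound follows from Lemma B.1(3), since on $S_L$ equation (C.1) gives
$$\sup_s|\Delta_s|/\delta_n\le\sup_sA_\beta(s)\,(2L)^{3/2}+o(1).\qquad\square$$

**Proof of Theorem 3.4.** Take $L>\frac12A_\beta(t)^{-2/3}$. By (3.1) and Lemma B.1(3), the conditional probability of $S_L$ tends to one. We work on the intersection of $S_L$ with the conditioning event.

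Part 1 follows from (B.1). For the lower bound on $|f_0(\mathcal X)|$, note that $R\eta^2<|\Delta_{t_n}|\le C\eta^2|r_0|$ and that $y$ is fixed.

Part 2 follows from $\omega_j\le C\eta(1+|a_j|)\le C(\eta^{5/6}+\beta_n)$.

For part 3, we can choose $L$ so that also $A_0(t)(2L)^{3/2}<1$. Then $|B_{t_n}(\psi_n)|\le1-c$ for large $n$, and (B.3) gives
$$
R^{-2}\sum_{j\text{ heavy}}a_j^2\min\{1,\omega_j\}\ge c'>0.
$$
Neurons outside $\mathcal F$ contribute at most $2L\varepsilon$ to the left side. So $\sum_{\mathcal F}a_j^2\ge\varepsilon R^2$ for $\varepsilon\le c'/(2L+1)$, and in particular $\mathcal F$ is not empty.

By (B.1), each $j\in\mathcal F$ has $|a_j|\ge c\varepsilon/\eta$ and is therefore heavy. Since $\sum_{\text{heavy}}a_j^2\le2LR^2$, we get $\#\mathcal F\le CR^2\eta^2=Cn^{1/3}\delta_n^{4/3}$. $\square$

**Proof of Theorem 3.5.** The first claim is Lemma B.1(2) combined with (B.1).

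For the moments, let $\mathbf a=(a_1,\dots,a_n)$. We have $|r_0|\le C(1+|\mathbf a|)$ and $|\nabla_\theta f(x;\theta_0)|\le C(1+|\mathbf a|/\sqrt n)$. Both the true and the linearized flow move the parameters by at most $\sqrt t\,|r_0|$. Thus
$$|\Delta_t|\le C_t(1+|\mathbf a|)(1+|\mathbf a|/\sqrt n),$$
and the $L^{2p}$ norm of $\Delta_t$ is at most $C_t\sqrt n$ for $p\le n$. This settles bounded $n$.

For large $n$, the event in the first claim with $R=c\sqrt n$ fails with probability at most $Ce^{-c^2n}$. By Cauchy–Schwarz, its complement contributes at most
$$C_t\sqrt n\,e^{-c^2n/(2p)}\le C_t\,p^{3/2}/n$$
to the $L^p$ norm. On the event itself, integrating the tail bound gives $Cp^{3/2}/n$. $\square$

## D Proof of Proposition 3.3 and of the examples

The map $u$ is onto $\mathbb R^m$. Otherwise $\Phi^z\equiv0$ for some $z\ne0$, and then $K^{\mathcal X}z=0$, contradicting Assumption 2.

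Put $\chi=h_\infty\cdot\boldsymbol\Phi$. If $z=u(\psi)$ is an eigenvector of $K^{\mathcal X}$ with eigenvalue $\lambda_z$, then $\rho_s=-e^{-\lambda_zs}z$, and
$$
B_\infty(\psi)=\frac{\langle\psi,D_z^2(a\chi)\rangle}{2\lambda_z^2}-\frac{\langle1,D_z^3(a\chi)\rangle}{6\lambda_z^3}.\tag{D.1}
$$
Direct differentiation gives
$$
D_z(a\chi)=\Phi^z\chi+a^2X_z\chi,\qquad
D_z^2(a\chi)=a\big(3\Phi^zX_z\chi+\chi|\nabla\Phi^z|^2\big)+a^3X_z^2\chi.\tag{D.2}
$$

**Proof of Proposition 3.3.** (1) Suppose $B_\infty\equiv0$, and let $z$ be an eigenvector of $K^{\mathcal X}$. By (D.1), $D_z^2(a\chi)$ is orthogonal to $\ker u$. It is therefore a linear combination of $\varphi_1,\dots,\varphi_m$, and so it is linear in $a$. By (D.2), $X_z^2\chi=0$.

Thus $\chi$ is an affine function of time along the flow of $\nabla\Phi^z$. This flow is complete and $\chi$ is bounded, so $X_z\chi=0$. By linearity the same holds for every $z\in\mathbb R^m$.

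The definition of $h_\infty$ gives $h_\infty\cdot Kz=0$, that is, $\langle1,D_z(a\chi)\rangle=0$. By (D.2), $\langle\chi,\Phi^z\rangle=0$ for all $z$, which means $a\chi\in\ker u$. For each eigenvector $z$ we conclude that
$$
0=\langle a\chi,D_z^2(a\chi)\rangle=\langle\chi^2,|\nabla\Phi^z|^2\rangle .
$$
Summing over an orthonormal eigenbasis gives
$$\int\chi^2\sum_{l=1}^m|x_l|^2\,\Phi'(w\cdot x_l)^2\,d\gamma=0.$$
The integrand is continuous and the sum is positive on a dense set. So $\chi\equiv0$, which contradicts $\Sigma_\infty(x,x)>0$.

Hence $B_\infty(\psi)\neq0$ for some $\psi$. The function $t\mapsto B_t(\psi)$ extends to an entire function and tends to $B_\infty(\psi)$ as $t\to\infty$. It therefore has finitely many zeros in $[0,\infty)$. Since $B_t$ is an odd homogeneous form, $A_0(t)>0$ whenever $B_t(\psi)\ne0$.

(2) The bound $A_0(t)\le Ct^2$ is immediate from the definition of $B_t$. The function $\Gamma_{0l}(v)=(x\cdot x_l)\,\Phi'(v\cdot x)\,\Phi'(v\cdot x_l)$ is nonzero at some $v$. Choose $\psi$ with $\|\psi\|=1/2$ and $\Gamma^x(v)u(\psi)>0$. By Lemma B.2(2),
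$$\lim_{b\to\infty}J_t[\rho](b,v)=t\,\Gamma^x(v)u(\psi)+O(t^2).$$
Hence $A_\infty(t)\ge ct$ for small $t$.

(3) Let $L=A_0(t)^{-2/3}$, and let $\nu\in\mathcal M_\beta$ with $Q(\psi,\nu)\le L$. Each atom of $\nu$ has $|b|\le\beta|\nu|^{1/2}$. By Lemma B.2(1), if $C\beta\le A_0(t)$ then
$$
|F_t(\psi,\nu)|\le A_0(t)\|\psi\|^3+C\beta|\nu|^{3/2}\le A_0(t)\big(2Q(\psi,\nu)\big)^{3/2}.
$$
For such $\beta$ we have $V_\beta(L')=V_0(L')$ for all $L'\le L$. Since $\mathcal I_0(1)=L/2$, the first claim follows from Theorem 3.2.

If $A_\infty(t)>A_0(t)$, choose $\psi$ and $\nu\in\mathcal M_\infty$ with $F_t(\psi,\nu)>1$ and $Q(\psi,\nu)<L/2$. Round the mass at each $(b_q,v_q)$ down to a multiple of $b_q^2/\beta^2$. For large $\beta$ this gives an element of $\mathcal M_\beta$ satisfying both inequalities. The lower bound in Theorem 3.2 proves the second claim. $\square$

**Proof of Example 4.1.** Here $\Gamma_{01}=0$, and $\Phi_0$ is centered and independent of $(a,w\cdot x_1)$. So $K^x=0$, $h_\tau=(1,0)$ and $J_t=0$.

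Write $D$ for $D_z$ with $z=1$. The function $D^2\varphi_0=a\Phi_0\,\Phi'(w\cdot x_1)^2$ is orthogonal to $\varphi_1$, and $D^3\varphi_0$ is centered. Hence
$$B_t(\psi)=\tfrac12I_t(\lambda)^2\,\langle\psi,\varphi_1\rangle^2\,\langle\psi,D^2\varphi_0\rangle.$$
The maximum of $\alpha_1^2\alpha_2$ on the unit disc is $2/(3\sqrt3)$, which gives the formula. For the sine, $\lambda=1$, $\mathbb E\sin^2g=(1-e^{-2})/2$ and $\mathbb E\cos^4g=(3+4e^{-2}+e^{-8})/8$. $\square$

**Proof of Example 4.2.** Taylor expansion gives $\lambda=2\sigma^2+O(\sigma^4)$ and $K^x=4\sigma^2+O(\sigma^4)$. Thus
$$\chi(w)=\tanh(2\sigma w)-(2+O(\sigma^2))\tanh(\sigma w).$$
This function and its first three derivatives are $O(\sigma^3(1+|w|)^3)$. The function $\Phi_1$ and its derivatives are $O(\sigma(1+|w|))$. For $\|\psi\|\le1$ we have $|u(\psi)|/\lambda=O(1/\sigma)$. So (D.1) gives
$$A_0(\infty)=O(\sigma^{-2}\sigma^5+\sigma^{-3}\sigma^6)=O(\sigma^3).$$
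Positivity follows from Proposition 3.3(1), since $\chi\not\equiv0$.

By Lemma B.2(2), $J_\infty[\rho](b,v)\to u(\psi)\chi'(v)\Phi_1'(v)/\lambda$ as $b\to\infty$. At $v=1/\sigma$ we have $\chi'(v)\Phi_1'(v)\le-c\sigma^2$. Choosing $\psi=-\varphi_1/(2\|\varphi_1\|)$ gives $u(\psi)/\lambda\le-c/\sigma$. Hence $A_\infty(\infty)\ge c\sigma$. $\square$

**Proof of Example 4.3.** Let $U=n^{-1/4}f_0(x)$. For $|\alpha|<1$ we have $\mathbb Ee^{\alpha aw_+}=\frac12+\frac12(1-\alpha^2)^{-1/2}$. By the Gärtner–Ellis theorem, recalled in Appendix E, $U$ satisfies a large deviation principle with speed $\sqrt n$ and rate $\zeta^2$.

By the symmetry $a\mapsto-a$, it suffices to consider $U>0$. Then $f_s=f_0\exp(-\int_0^sk_{s'}ds')$ stays positive, where $k_s$ is now a scalar. Put $\tau=\tau_s=n^{-1/2}\int_0^sf_{s'}ds'$. A neuron with $w_j\le0$ never moves. A neuron with $w_j>0$ is at
$$(a_j\cosh\tau-w_j\sinh\tau,\ \ w_j\cosh\tau-a_j\sinh\tau)$$
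until its second coordinate vanishes, and it is inactive from then on. Therefore
$$
k_s=k_0\cosh2\tau-2n^{-1/2}f_0\sinh2\tau-(1+O(\tau))\,T(\tau),\tag{D.3}
$$
where $T(\tau)=\frac1n\sum_j(a_j^2+w_j^2)\mathbf 1\{0<w_j\le a_j\tanh\tau\}$.

In polar coordinates, $\mathbb ET(\tau)=\pi^{-1}\arctan(\tanh\tau)$. For fixed $\alpha,\varepsilon>0$, Bernstein's inequality gives
$$\mathbb P\big(|n^{1/4}T(\alpha n^{-1/4})-\alpha/\pi|>\varepsilon\big)\le Ce^{-cn^{3/4}},\qquad \mathbb P(|k_0-1|>\varepsilon)\le Ce^{-cn}.$$
Since $T$ is monotone, the first estimate also holds for the supremum over $\alpha$ in a bounded interval. Both probabilities are negligible at speed $\sqrt n$.

Fix $L$ and suppose $U\le L$, so that $\tau_s\le Ltn^{-1/4}$ for $s\le t$. Outside a negligible event, (D.3) gives $k_0-k_s=\tau_s/\pi+o(n^{-1/4})$. Consequently $n^{1/4}\tau_s=U(1-e^{-s})+o(1)$, and
$$
\Delta_t=f_0e^{-k_0t}\Big(e^{\int_0^t(k_0-k_s)ds}-1\Big)=\frac{e^{-t}(t-1+e^{-t})}{\pi}\,U^2+o(1).
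$$
The claim follows from the large deviation principle for $U$, with $L$ large. $\square$

## E Proofs of the auxiliary results

We use the Gärtner–Ellis theorem [5, Theorem 2.3.6] in the following form. Let $Y_n$ be random vectors in a Euclidean space. Suppose that $\Lambda(g)=\lim R^{-2}\log\mathbb Ee^{R^2\,g\cdot Y_n}$ exists in $(-\infty,\infty]$ for all $g$ and is finite near $0$. Then the large deviation upper bound holds for closed sets, at speed $R^2$, with the Legendre transform of $\Lambda$ as rate. If $\Lambda$ is finite and differentiable everywhere, the lower bound for open sets also holds.

**Proof of Lemma B.1.** (1) On light neurons, the functions defining $Z_n$ are bounded by $C\eta^{-2/3}$. For small $\eta$, truncation changes their means by less than $\eta^{1/6}/2$. Hoeffding's inequality gives the bound $C\exp(-cn\,\eta^{1/3}\eta^{4/3})$, and $n\eta^{5/3}=R^2\eta^{-1/3}$.

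For the other parts, let $g\in\mathcal H$ and $\vartheta\in\mathbb R$. By independence,
$$
R^{-2}\log\mathbb E\,e^{R^2(\langle\psi_n,g\rangle+\vartheta|\nu_n|)}
=\eta^{-2}\log\Big(\int_{|a|\le\eta^{-1/6}}e^{\eta g}\,d\gamma+\int_{|a|>\eta^{-1/6}}e^{\vartheta a^2}d\gamma\Big).\tag{E.1}
$$
In the first integral $|\eta g|\le C\eta^{1/2}$, and $g$ is odd in $a$. So that integral equals $1+\frac12\eta^2\|g\|^2+O(\eta^3)$. The second integral is $O(e^{-c\eta^{-1/3}})$ if $\vartheta<1/2$, and is infinite otherwise. Thus (E.1) depends on $n$ and $R$ only through $\eta$, and for $\vartheta<1/2$ it tends to $\frac12\|g\|^2$.

(2) Take $(g,\vartheta)=(0,\frac14)$ or $(\pm g_i,0)$, where $(g_i)$ is an orthonormal basis of $\mathcal H$. For small $\eta$, (E.1) is at most $1$ in each case. By Markov's inequality, each of the events $\{|\nu_n|>8\}$ and $\{\pm\langle\psi_n,g_i\rangle>2\}$ has probability at most $e^{-R^2}$. Combine this with part 1.

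(3) The Legendre transform of the limit of (E.1), at a point $(\psi,M)$ with $M\ge0$, is $\frac12(\|\psi\|^2+M)$. Apply the Gärtner–Ellis upper bound to $(\psi_n,|\nu_n|)$, and then part 1.

(4) Taking $\vartheta=0$ shows that $\psi_n$ satisfies the full principle with rate $\frac12\|\cdot\|^2$. Let $O$ be an open ball around $\psi$ of radius at most $\varepsilon$, so small that $\inf_O\|\cdot\|^2+\varepsilon>\|\psi\|^2$. Then
$$\mathbb P(\psi_n\in O)\ge e^{-R^2(\|\psi\|^2/2+o(1))}.$$
By the joint upper bound, $\mathbb P(\psi_n\in\overline O,\ |\nu_n|\ge\varepsilon)$ is exponentially smaller. Subtracting gives the claim. Omitting $o(n)$ neurons only multiplies (E.1) by $1-o(1)$. $\square$

**Proof of Lemma B.2.** The function $\Gamma$ is bounded and Lipschitz, and $|v_s-v|\le C|b|$. This gives part 1.

For part 2, note that
$$
b\,\Gamma(v_s)\varrho_s=\frac d{ds}\boldsymbol\Phi(v_s).
$$
The function $\boldsymbol\Phi$ is bounded, and $h$ is bounded with bounded variation by (A.2). Integration by parts therefore gives $\big|\int_0^th_{t-s}\cdot\Gamma(v_s)\varrho_s\,ds\big|\le C/|b|$.

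For part 3, take two arguments at distance
$$\varepsilon=\|\varrho-\varrho'\|_{L^1}+|b-b'|+|v-v'|\le1,$$
and let $N\ge2$. If $|b|\ge N$, part 2 bounds the difference of the two values by $C(N^{-1}+\varepsilon)$. If $|b|\le N$, Grönwall's inequality for the two trajectories bounds it by $Ce^{CN}\varepsilon$. Choose first $N$ large and then $\varepsilon$ small.

Finally, on $\{Q\le L\}$ we can write $F_t=\int_0^\infty\mathbf 1_{s<t}\,h_{t-s}\cdot Y_s\,ds$, where $Y_s$ does not depend on $t$ and $|Y_s|\le Ce^{-\lambda s}$. The last two claims follow from (A.2) and dominated convergence. $\square$

**Proof of Proposition B.3.** We work on $S_L$. Write $\hat r_t=r_t/R$, and let $\rho$ be the path associated with $\psi_n$.

*Step 1: initialization.* Heavy neurons satisfy $|a_j|\ge1$ and $\frac1n\sum_{\text{heavy}}a_j^2\le2L\eta^2$. So they contribute $O(\eta)$ to $f_0/R$ and $O(\eta^2)$ to $k_0$. Therefore
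$$
\hat r_0=-u(\psi_n)+O(\eta+R^{-1}),\qquad k_0=K+O(\eta^{1/6}).\tag{E.2}
$$

*Step 2: a priori bounds.* We use the stopping time argument that is standard in lazy training [4, 6]. Let $t_*$ be the first time at which $\|k_t-K\|=\lambda/2$. Before $t_*$ we have $|\hat r_t|\le|\hat r_0|e^{-\lambda t/2}$, so (2.1) gives
$$|a_j(t)-a_j|\le C\eta,\qquad |w_j(t)-w_j|\le C\eta(1+|a_j|).$$

Along the flow, $\frac d{dt}g(\xi_j(t))=\eta\,(D_{\hat r_t}g)(\xi_j(t))$. Apply this three times, starting from $g=D_z\varphi$ with $z$ fixed. The contribution of the light neurons to $\eta^{-2}(k_s-k_0)z$ is then
$$
\int_0^s\langle\psi_n,D_{\hat r_{s_2}}D_z\varphi\rangle\,ds_2+\int_{0<s_3<s_2<s}\langle1,D_{\hat r_{s_3}}D_{\hat r_{s_2}}D_z\varphi\rangle\,ds_3\,ds_2+O(\eta^{1/6}|z|).\tag{E.3}
$$
The first term uses the definition of $\psi_n$, and the second uses $Z_n\le\eta^{1/6}$. The remainder of the expansion contains four operators $D$, so it has degree at most five in $a$. On light neurons it is $O(\eta\cdot\eta^{-5/6}|z|)$.

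Expression (E.3) is $O(|z|)$. For heavy neurons $\|\kappa(\xi_j(s))\|\le Ca_j^2$, so their contribution is also $O(|z|)$. Thus $\|k_s-k_0\|\le C\eta^2$ before $t_*$. With (E.2), this forces $t_*=\infty$ for small $\eta$. Together with (A.1) and (A.2), we obtain (B.1).

*Step 3: light neurons.* We have
$$\frac d{ds}(\hat r_s-\rho_s)=-K^{\mathcal X}(\hat r_s-\rho_s)-(k_s-K)^{\mathcal X}\hat r_s.$$
By (E.2) and Step 2,
$$
|\hat r_s-\rho_s|\le C(\eta^{1/6}+R^{-1})e^{-\lambda s/2}.\tag{E.4}
$$
Formula (A.1) reads
$$\Delta_t/\delta=\int_0^th_{t-s}[k_0]\cdot\eta^{-2}(k_s-k_0)\hat r_s\,ds.$$
Insert (E.3) with $z=\hat r_s$, and use (E.4) and (A.2). The light neurons contribute $B_t(\psi_n)+o(1)$.

*Step 4: heavy neurons.* Their contribution is $R^{-2}\sum_{\text{heavy}}a_j^2H_j$, where
$$
H_j=a_j^{-2}\int_0^th_{t-s}[k_0]\cdot\big(\kappa(\xi_j(s))-\kappa(\xi_j)\big)\hat r_s\,ds.
$$
Put $\varrho^j_s=(a_j(s)/a_j)\,\hat r_s$. By (2.1), the hidden weight solves exactly
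$$\dot w_j(s)=\eta a_j\,\nabla\Phi^{\varrho^j_s}(w_j(s)).$$
Uniformly over heavy $j$, we have $\|\varrho^j-\hat r\|_{L^1}=O(\eta)$ and $a_j^{-2}\kappa(\xi_j(s))=\Gamma(w_j(s))+O(\eta^{1/3})$. Hence, uniformly in $j$ and $t$,
$$
H_j=J_t[\varrho^j](\eta a_j,w_j)+o(1).
$$
Since $\Gamma$ is bounded and Lipschitz, $|H_j|\le C\min\{1,\omega_j\}+o(1)$. By (E.4) and Lemma B.2(3), also $H_j=J_t[\rho](\eta a_j,w_j)+o(1)$.

The weights $a_j^2/R^2$ sum to at most $2L$. Summing the first estimate gives (B.3), and summing the second gives (B.2). $\square$
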